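\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EH}{\mathbb E^{\mathcal H}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\sD}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\VI}{V_{\mathrm{info}}}
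\newcommand{\VA}{V_{\mathrm{var}}}
\newtcolorbox{guiding}{colback=gray!10,colframe=gray!50,arc=4mm,boxrule=0.5pt,
  enhanced,breakable,title=Guiding example,fonttitle=\bfseries,coltitle=black}
\allowdisplaybreaks

\title{Densities or Diracs? Optimal sensor schedules for nonlinear filtering\\
with nondegenerate additive noise and terminal utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The choice of observation times in stochastic filtering can be relaxed to the choice of a probability measure $\xi$, the sensor schedule. We ask whether an optimal schedule observes continuously or at isolated instants. The signal is a diffusion with smooth Lipschitz drift and nondegenerate additive noise, and the sensor is a smooth nonlinear function, with polynomial growth conditions on both. The utility is the expected information gain or the negative expected posterior variance at the final time. We find an explicit function $\kappa$, built from posterior moments, such that an optimal schedule has a locally bounded density $\rho$ where $\kappa>0$ and consists of isolated atoms where $\kappa<0$, within the open observation interval. Both cases occur for Brownian motion with a quadratic sensor. We also show that the best design with $N$ observation times and free weights loses $\frac1{24}N^{-2}\big(\int(\kappa\rho^2)^{1/3}\dd t\big)^3+o(N^{-2})$, with the integral minimised over optimal schedules. When the integral is positive, the best times have limiting density proportional to $(\kappa\rho^2)^{1/3}$, while independent sampling from the optimal schedule loses order $N^{-1}$. We assume neither concavity of the utility nor uniqueness of the optimum.
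\end{abstract}

\tableofcontents

\section{Main question, prior work, and contributions}

Pathiraja, Schillings and Wacker \cite{PSW} describe the sensing effort in a nonlinear filtering problem by a probability measure $\xi$ on the time interval $[0,T]$. Finite sums of Dirac measures are classical sensor placements, and densities model continuous monitoring with variable precision. They compute the gradient of the utility formally at schedules with a density, and their numerical iterates develop peaks. This raises a question: \emph{is the optimal schedule a density at all, or does the relaxation lead back to finitely many observation times?} The answer also bears on a problem left open in \cite[Section 5]{PSW}, namely what an optimal density says about optimal discrete times, for instance times sampled from it.

The structure results that we know concern linear or linearised models. For criteria built from a finite-dimensional information matrix, Carath\'eodory's theorem gives a finitely supported optimal design, see for example \cite{NPVW}. Control of observations for the linear filter goes back at least to Chernousko \cite{Che}. Miller \cite{Mil} proved existence of measure-valued optimal controls and a maximum principle. For a scalar Kalman--Bucy filter with bounded gain, the switching structure is determined in \cite{ZTU}. More recently, M\"akinen, Duncan and Helin \cite{MDH} established concavity and computed the first variation of the relaxed A-optimal utility in linear Gaussian inverse problems.

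Closest to our conclusions is the theory of linear regression with correlated errors. Sacks and Ylvisaker \cite{SY} found an $N^{-2}$ loss and a two-thirds power law for the best sampling times. Dette, Pepelyshev and Zhigljavsky \cite{DPZ} showed that, for Gauss--Markov errors, the optimal signed design consists of two endpoint masses and a density. These arguments project in a Hilbert space given by a fixed covariance kernel. In nonlinear filtering the posterior covariance is random and depends on the design, and there is no such representation. To our knowledge, neither the structure of optimal schedules nor the sharp loss of discrete designs was known in that setting.

\textbf{The contributions of this paper}, all under Assumption \ref{ass} and for the two terminal utilities \eqref{eq:utilities}, are the following.
\begin{itemize}
\item The sign of an explicit coefficient $\kappa$ decides between a density and isolated atoms (Theorem \ref{thm:structure}).
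\item We find the sharp loss of the best $N$-point design, the limiting distribution of its times, and the loss from sampling (Theorem \ref{thm:N}). No sign condition on $\kappa$ is needed.
\item For linear sensors of full row rank, with nonlinear drift allowed, an optimal schedule has no atom in $(0,T)$, unless all schedules are useless (Corollary \ref{cor:linear}).
\item For nonlinear sensors the atomic regime $\kappa<0$ does occur. It has no linear Gaussian counterpart.
\end{itemize}

Several tools are borrowed. The derivatives of mutual information with respect to precisions are due to Guo, Shamai and Verd\'u \cite{GSV} and to Payar\'o and Palomar \cite{PP}. Our integration by parts is a variant of Bismut's \cite{Bis}. Expressing a second variation through the primitive of the perturbation is Goh's device \cite{Goh}, and $\kappa$ plays the role of a generalised Legendre--Clebsch coefficient. The density bound follows the pattern of the Lewy--Stampacchia inequality for obstacle problems \cite{LS}.

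\subsection{Setup of guiding example: A quadratic sensor with a time window}

\begin{guiding}
Let $X$ be a scalar Brownian motion on $[0,3]$ with $X_0$ standard normal. We want to learn as much as possible about $X_3$. The sensor reads $g(x,t)=\eps\chi(t)x^2$, where $\chi\not\equiv0$ is a fixed smooth window and the gain $\eps>0$ is small. In Section \ref{sec:structure} we prove the following for all sufficiently small $\eps$. If $\supp\chi\subset(0,2)$, every optimal schedule is a finite sum of Dirac measures. If $\supp\chi\subset(2,3)$, every optimal schedule has a bounded density.
\end{guiding}

\subsection{Background on scheduled filtering}

Let $\cP$ be the set of probability measures on $[0,T]$ with the weak topology. For $\xi\in\cP$, the scheduled filtering problem of \cite{PSW}, with an additional static parameter $\vartheta$, is
\begin{equation}\label{eq:model}
\dd X_t=b(X_t,t,\vartheta)\dd t+\Sigma^{1/2}\dd B_t,\qquad
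Y_t=g(X_t,t,\vartheta),\qquad
Z_t=\int_{[0,t]}Y_r\,\xi(\dd r)+\Delta_t .
\end{equation}
Here $B$ is a Brownian motion in $\R^n$, and $\Delta$ is a centred Gaussian process in $\R^d$ with independent increments and covariance $\xi([0,t])\,\mathrm{Id}$. The three objects $(\vartheta,X_0)$, $B$ and $\Delta$ are independent. A smooth positive definite observation covariance can be absorbed into $g$.

We call a measurable function of $(x,t,\vartheta)$ \emph{regular} if it is smooth in $(x,t)\in\R^n\times[0,T]$ and if it and each of its $(x,t)$-derivatives is bounded by a polynomial in $|x|+|\vartheta|$.

\begin{ass}\label{ass}
The matrix $\Sigma$ is constant and positive definite, $b$ and $g$ are regular, and $\nabla b$ is bounded. The target $\Theta$ is a measurable vector-valued function of $(\vartheta,X_0,X_T)$. The vectors $\vartheta$, $X_0$ and $\Theta$ have moments of all orders.
\end{ass}

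This assumption is in force throughout. By Bayes' formula, the posterior law of the signal is the prior reweighted by $\exp(\int Y\cdot\dd Z-\frac12\int|Y|^2\dd\xi)$. Shifting the data by $\epsilon\int_{[0,\cdot]} u\dd\xi$, with $u\in L^2(\xi;\R^d)$, multiplies this weight by $\exp(\epsilon\int Y\cdot u\dd\xi)$. For a function $G$ of the signal with all moments, $\E[G\mid Z]$ is therefore smooth along such shifts, and
\begin{equation}\label{eq:shift}
\frac{\dd}{\dd\epsilon}\Big|_{\epsilon=0}\E[G\mid Z]=\int\Cov(G,Y_r\mid Z)\cdot u_r\,\xi(\dd r).
\end{equation}
The same formula holds with conditioning on $(Z,\Theta)$.

\subsection{Structure of the manuscript}
Section \ref{sec:design} sets up the design problem and states the results. Section \ref{sec:calculus} shows that $\kappa$ governs both the curvature in time of the gradient and the leading part of the Hessian. Section \ref{sec:solve} deduces the theorems, and Section \ref{sec:conclusion} lists what remains open. Two auxiliary lemmata are proved in the appendix.

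\subsection{Notation}
\begin{itemize}
\item $\nabla$ is the derivative in $x$. We write $M:M'$ for the Frobenius product and $|M|$ for the Frobenius norm.
\item For regular $f$ we write $f_t=f(X_t,t,\vartheta)$. The quadratic variation of $Y$ has rate $a_t=\nabla g_t\Sigma\nabla g_t^\top$.
\item $\langle\cdot\rangle=\E[\cdot\mid Z]$ and $\langle\cdot\rangle_\Theta=\E[\cdot\mid Z,\Theta]$. A bar denotes centring, $\bar G=G-\langle G\rangle$.
\item $F_\eta(t)=\eta([0,t])$ for a signed measure $\eta$, and $w(t)=(T-t)^{-1/2}$.
\item Constants $C$ never depend on $\xi$.
\end{itemize}

\section{Optimal sensor schedules for terminal utilities}\label{sec:design}

\subsection{The optimal experimental design problem}
We maximise over $\cP$ one of the two utilities
\begin{equation}\label{eq:utilities}
\VI(\xi)=\mathrm I(\Theta;Z),\qquad \VA(\xi)=-\E|\bar\Theta|^2,
\end{equation}
where $\mathrm I$ is mutual information, and we write $V$ for either. For $\Theta=X_T$ they correspond to the terminal criteria of \cite{PSW}. Indeed, if $q_t$ is the filter and $q_0$ the law of $X_0$, then $\E D_{\mathrm{KL}}(q_T\|q_0)=\VI(\xi)+D_{\mathrm{KL}}(\mathrm{Law}(X_T)\|q_0)$, and the last term does not depend on $\xi$.

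Formulae for $\VA$ are written for scalar $\Theta$. For a vector they are summed over its components. Put
\[
K(s,t)=\Cov(Y_s,Y_t\mid Z),\quad K^\Theta(s,t)=\Cov(Y_s,Y_t\mid Z,\Theta),\quad
m_t=\langle\bar\Theta\bar Y_t\rangle,\quad R(s,t)=\langle\bar\Theta\bar Y_s\bar Y_t^\top\rangle .
\]
We define the gradient $\phi_\xi$, the Hessian $H_\xi$ and the \textbf{Legendre coefficient} $\kappa_\xi$ by
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c}
 & \VI & \VA\\ \hline
\phi_\xi(t) & \frac12\E|\langle Y_t\rangle_\Theta-\langle Y_t\rangle|^2 & \E|m_t|^2\\
H_\xi(s,t) & \frac12\E\big[|K^\Theta(s,t)|^2-|K(s,t)|^2\big] & \E\big[|R(s,t)|^2-2m_s^\top K(s,t)m_t\big]\\
\kappa_\xi(t) & \E\big[a_t:(K(t,t)-K^\Theta(t,t))\big] & 2\,\E\big[a_t:(m_tm_t^\top-\bar\Theta R(t,t))\big]
\end{array}
\end{equation}
For $\VI$, the coefficient $\kappa$ is the reduction in the uncertainty about $Y_t$ that comes from revealing $\Theta$, weighted by the local volatility $a_t$. Without the weight, the expected reduction is nonnegative. With the weight it can have either sign.

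\begin{lem}\label{lem:var}
$V$ is continuous on $\cP$, and $\phi$, $H$, $\kappa$ are jointly continuous in $\xi$ and their time arguments. If $\xi$ and $\xi+\eta$ belong to $\cP$, then
\begin{equation}\label{eq:taylor}
V(\xi+\eta)-V(\xi)=\int\phi_\xi\dd\eta+\int_0^1(1-\theta)\iint H_{\xi+\theta\eta}(s,t)\,\eta(\dd s)\eta(\dd t)\dd\theta .
\end{equation}
\end{lem}

The proof is in Appendix \ref{app}. By compactness, both
\[
V^*=\max_{\xi\in\cP}V(\xi)\qquad\text{and}\qquad V_N=\max\{V(\xi):\xi\in\cP,\ \#\supp\xi\le N\}
\]
are attained. Let $\xi$ be optimal, $S=\supp\xi$ and $\nu=\int\phi_\xi\dd\xi$. Applying \eqref{eq:taylor} to $\eta=\epsilon(\delta_t-\xi)$ and then to $\eta=\epsilon(\xi'-\xi)$, with $\epsilon\downarrow0$, gives
\begin{gather}
\phi_\xi\le\nu\ \text{ on }[0,T],\qquad\phi_\xi=\nu\ \text{ on }S,\label{eq:first}\\
\iint H_\xi\dd(\xi'-\xi)\dd(\xi'-\xi)\le0\quad\text{for all }\xi'\in\cP\text{ supported in }S.\label{eq:second}
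\end{gather}

\subsection{Main results}
We write $\rho_\xi$ for the density of the absolutely continuous part of $\xi$.

\begin{thm}[Densities or Diracs]\label{thm:structure}
Under Assumption \ref{ass}, let $\xi$ be optimal for $\VI$ or $\VA$, and let $U_\pm=\{t\in(0,T):\pm\kappa_\xi(t)>0\}$.
\begin{enumerate}
\item[(a)] On $U_+$ the measure $\xi$ is absolutely continuous. Its density is the indicator of $\supp\xi$ times a locally $\frac12$-H\"older function, and in particular it is locally bounded.
\item[(b)] The support of $\xi$ has no accumulation point in $U_-$. Thus $\xi$ is a finite sum of atoms on each compact subset of $U_-$.
\end{enumerate}
\end{thm}

For optimal $\xi$ it follows that $\kappa_\xi\rho_\xi\ge0$ almost everywhere, and we define the finite number
\[
J(\xi)=\int_0^T\big(\kappa_\xi(t)\rho_\xi(t)^2\big)^{1/3}\dd t .
\]

\begin{thm}[The price of $N$ observation times]\label{thm:N}
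Under Assumption \ref{ass}, let $V$ be $\VI$ or $\VA$.
\begin{enumerate}
\item[(a)] $J$ attains its minimum $J^*$ over the optimal schedules, and
\[
\lim_{N\to\infty}N^2(V^*-V_N)=\frac{(J^*)^3}{24}.
\]
\item[(b)] Let $\xi_N$ attain $V_N$, and let $\xi_N\to\xi$ along a subsequence. Then $\xi$ is optimal and $J(\xi)=J^*$. If $J^*>0$, then along this subsequence
\[
\frac1N\sum_{t\in\supp\xi_N}\delta_t\longrightarrow\frac1{J^*}(\kappa_\xi\rho_\xi^2)^{1/3}\dd t\quad\text{weakly}.
\]
\item[(c)] Let $\xi$ be optimal with $J(\xi)>0$, and let $\hat\xi_N$ be the empirical measure of $N$ independent samples from $\xi$. Then $N\,\E[V^*-V(\hat\xi_N)]$ converges to a positive finite limit.
\end{enumerate}
\end{thm}

Let $V(0)$ denote the utility without any observation.

\begin{cor}[Linear sensors]\label{cor:linear}
In addition to Assumption \ref{ass}, let $g=g_1(t)x+g_0(t,\vartheta)$, where $g_1(t)$ has full row rank for $0<t<T$, and suppose $V^*>V(0)$. Then every optimal schedule has the form
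\[
\xi=\alpha_0\delta_0+\rho(t)\dd t+\alpha_T\delta_T
\]
with $\rho$ locally bounded on $(0,T)$. Either some schedule supported in $\{0,T\}$ is optimal, or $J^*>0$ and no finitely supported schedule is optimal.
\end{cor}

\begin{rem}
No structure theorem can hold on $\{\kappa_\xi=0\}$ in general: if $g$ depends on $\vartheta$ alone, then $\kappa\equiv0$ and every schedule is optimal. The logistic growth example of \cite{PSW} has $g=g(t,\vartheta)$, so there too $\kappa\equiv0$, and Theorem \ref{thm:N} gives $V^*-V_N=o(N^{-2})$.
\end{rem}

\section{Differentiating the posterior in the observation time}\label{sec:calculus}

In this section $\xi\in\cP$ is arbitrary. Replacing $X$ by $\Sigma^{-1/2}X$, we assume $\Sigma=\mathrm{Id}$. This changes neither $Y$ nor $a$. We need estimates that are uniform in $\xi$, and record them as follows.

\begin{defn}
Let $d_\xi(s,t)=|t-s|+|F_\xi(t)-F_\xi(s)|$. A process $(U_t)_{t<T}$, depending on $\xi$, is \emph{tame} if for all $p<\infty$ and $\tau<T$ there is $C$ such that
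\[
\|U_t\|_p\le C,\qquad\|U_t-U_s\|_p\le C\,d_\xi(s,t)^{1/2}\qquad(s,t\le\tau,\ \xi\in\cP).
\]
A field $U(s,t)$ is tame if the same holds, with the distance $d_\xi(s,s')+d_\xi(t,t')$, on each of the triangles $\{s<t\}$ and $\{s>t\}$.
\end{defn}

Tameness is preserved by sums, products and conditional expectations. If $f$ is regular, then $f_t$ is tame, and so are its integrals over $[0,t]$ against $\dd r$, $\xi(\dd r)$, $\dd B_r$ and $\dd\Delta_r$. Tame processes are right-continuous in $L^p$.

\subsection{An integration by parts that fixes the data and the endpoint}
Let $\mathcal H=\sigma(Z,\vartheta,X_0,X_T)$ and $\EH=\E[\cdot\mid\mathcal H]$. Note that $\sigma(Z,\Theta)\subset\mathcal H$. The idea is to displace the signal after time $s$ by
\[
\ell_s(t)=\mathbf 1_{s<t}\frac{T-t}{T-s},
\]
and to compensate in the observation noise so that $Z$ does not move. Set $\Lambda_r=\mathrm{Id}+(T-r)\nabla b_r$, $P_r=(T-r)\nabla g_r$, and
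\[
M_t=\int_0^t\Lambda_r^\top\dd B_r+\int_{[0,t]}P_r^\top\dd\Delta_r,\qquad A_t=\frac{M_T-M_t}{T-t}.
\]
The process $A$ is tame, and $\|A_t\|_p\le Cw(t)$.

Let $D^B$ and $D^\Delta$ be the Malliavin derivatives for $B$ and for the isonormal process on $L^2(\xi;\R^d)$ given by $\Delta$, with $(\vartheta,X_0)$ held fixed. We use the standard fact that on adapted square-integrable integrands the It\^o integral is the adjoint of the Malliavin derivative \cite[Section 1.3]{Nua}. For $G\in\bigcap_p\mathbb D^{1,p}$ and almost every $s$ define
\[
\sD_sG=D^B_sG-\frac1{T-s}\Big(\int_s^T\Lambda_r^\top D_r^BG\dd r+\int_{(s,T]}P_r^\top D^\Delta_rG\,\xi(\dd r)\Big)\in\R^n .
\]
The components $\sD^i_s$ obey the chain rule. For $r<t$ the matrix $D^B_rX_t$ satisfies $\partial_rD_r^BX_t=-(D_r^BX_t)\nabla b_r$, hence $\partial_r[(T-r)D^B_rX_t]=-(D^B_rX_t)\Lambda_r$. Integrating over $(s,t)$ gives the first identity below, and the second follows from it:
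\begin{equation}\label{eq:DX}
\sD^i_sX_t=\ell_s(t)e_i,\qquad
\sD^i_sZ_t=\int_{(s,t]}\Big(\ell_s(r)\nabla g_r-\frac{P_r}{T-s}\Big)e_i\,\xi(\dd r)=0 .
\end{equation}
In particular $\sD_sX_T=0$. Differentiating the two stochastic integrals in $M$ gives
\begin{align*}
\sD_s^iM_t&=\mathbf 1_{s<t}\Big(\Lambda_s^\top e_i+\frac{M^{(i)}_t-M^{(i)}_s}{T-s}\Big),\\
M^{(i)}_t&=\int_0^t\Big((T-r)\partial_i\Lambda_r^\top\dd B_r-\Lambda_r^\top\Lambda_re_i\dd r\Big)
+\int_{[0,t]}\Big((T-r)\partial_iP_r^\top\dd\Delta_r-P_r^\top P_re_i\,\xi(\dd r)\Big).
\end{align*}
Thus $\sD_sM_T$ and $\sD_sA_t$ are tame. Since $\|M^{(i)}_T-M^{(i)}_t\|_p\le C(T-t)$, we obtain
\begin{equation}\label{eq:DA}
\|\sD_sA_t\|_p\le\frac C{T-t}\Big(\mathbf 1_{s>t}+\frac{T-s\vee t}{T-s}\Big)\le\frac{2C}{T-s\wedge t}\le2Cw(s)w(t).
\end{equation}

\begin{lem}\label{lem:ibp}
Let $G\in\bigcap_p\mathbb D^{1,p}$. Let $\dd U_r=v_r\dd r+u_r\cdot\dd B_r$ on $[s,t]$, where $u,v$ are bounded in every $L^p$ and progressively measurable for the filtration of $(\vartheta,X_0,B,\Delta)$. Then
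\[
\EH[G(U_t-U_s)]=\int_s^t\EH\big[G\,(v_r+u_r\cdot A_r)+u_r\cdot\sD_rG\big]\dd r .
\]
\end{lem}
\begin{proof}
Let $\Phi$ be a smooth compactly supported function of $\vartheta$, $X_0$, $X_T$ and finitely many values of $Z$. By \eqref{eq:DX}, $\sD_r(\Phi G)=\Phi\,\sD_rG$. Duality gives
\[
\E\Big[\Phi G\int_s^tu_r\cdot\dd B_r\Big]=\int_s^t\E[u_r\cdot D_r^B(\Phi G)]\dd r .
\]
For fixed $r$, the variable $u_r\cdot A_r$ is an integral of adapted integrands against $B$ and $\Delta$ over $(r,T]$. A second use of duality gives
\[
\E[\Phi G\,u_r\cdot A_r]=\E\big[u_r\cdot(D_r^B-\sD_r)(\Phi G)\big].
\]
Hence $\E[u_r\cdot D^B_r(\Phi G)]=\E[\Phi\,u_r\cdot(GA_r+\sD_rG)]$. All terms are integrable in $r$ because $w$ is. The functions $\Phi$ determine conditional expectations given $\mathcal H$, which proves the claim.
\end{proof}

For regular $f$ put $\cA f=\partial_tf+b\cdot\nabla f+\frac12\operatorname{trace}\nabla^2f$ and $\cN f_t=\cA f_t+\nabla f_t\cdot A_t$, componentwise for vectors. The process $\cN f$ is tame, $\|\cN f_t\|_p\le Cw(t)$, and Lemma \ref{lem:ibp} with $G=1$ reads
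\begin{equation}\label{eq:drift}
\EH[f_t-f_s]=\int_s^t\EH[\cN f_r]\dd r .
\end{equation}

\subsection{The curvature of the gradient}

\begin{lem}\label{lem:curv}
There is a deterministic tame function $\beta_\xi$ such that, as distributions on $(0,T)$,
\begin{equation}\label{eq:curv}
\phi_\xi''=\beta_\xi(t)\dd t+\kappa_\xi(t)\,\xi(\dd t).
\end{equation}
\end{lem}
\begin{proof}
Put $\cT G=\frac12(\langle G\rangle_\Theta-\langle G\rangle)$ for $\VI$ and $\cT G=\bar\Theta\langle\bar\Theta G\rangle$ for $\VA$. The operator $\cT$ is symmetric, and it is continuous on $\bigcap_pL^p$ uniformly in $\xi$. It satisfies $\cT=\cT\EH=\EH\cT$, and $\phi_\xi(t)=\E[Y_t\cdot\cT Y_t]$. By \eqref{eq:drift}, $\phi_\xi$ is absolutely continuous, with right-continuous derivative
\[
\phi_\xi'(t)=2\,\E[\cN g_t\cdot\cT Y_t].
\]

Write $\cN g_t=\cA g_t+\Pi_tM_T-\Pi_tM_t$ with $\Pi_t=\nabla g_t/(T-t)$. We have $\Pi_tP_t^\top=a_t$, and $\Pi$ has no covariation with $\Delta$. By the product rule, $\Pi_tM_t-\int_{[0,t]}a_r\dd\Delta_r$ is therefore an It\^o process driven by $B$, with tame adapted coefficients. Apply Lemma \ref{lem:ibp} with $G=1$ to this process and to $\cA g$, and with $G$ a component of $M_T$ to $\Pi$. This yields a tame process $\gamma$ such that
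\begin{equation}\label{eq:jump}
\EH[\cN g_t-\cN g_s]=\int_s^t\gamma_r\dd r-\EH\int_{(s,t]}a_r\dd\Delta_r\qquad(s<t<T).
\end{equation}

Conditionally on the signal, $a$ is deterministic and $\Delta$ is Gaussian. We apply one-dimensional Gaussian integration by parts in each direction $u=\mathbf 1_{(s,t]}a\,e_j$ and evaluate the derivatives by \eqref{eq:shift}. They have moments of all orders, and we get
\[
-2\,\E\Big[\cT Y_s\cdot\int_{(s,t]}a_r\dd\Delta_r\Big]=\int_{(s,t]}\tilde\kappa(s,r)\,\xi(\dd r).
\]
Here $\tilde\kappa(s,r)=\E[a_r:(K-K^\Theta)(s,r)]$ for $\VI$, and $\tilde\kappa(s,r)=2\E[a_r:(m_sm_r^\top-\bar\Theta R(s,r))]$ for $\VA$. In both cases $\tilde\kappa$ is continuous and $\tilde\kappa(r,r)=\kappa_\xi(r)$. Together with \eqref{eq:drift} and \eqref{eq:jump}, this gives
\[
\phi_\xi'(t)-\phi_\xi'(s)=2\int_s^t\E\big[\cN g_t\cdot\cT\cN g_r+\gamma_r\cdot\cT Y_s\big]\dd r+\int_{(s,t]}\tilde\kappa(s,r)\,\xi(\dd r).
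\]
Sum this identity over a partition and let the mesh tend to zero. In $L^p$, the process $\cN g$ is right-continuous and $Y$ is continuous. Dominated convergence gives \eqref{eq:curv} with the tame function $\beta_\xi(r)=2\E[\cN g_r\cdot\cT\cN g_r+\gamma_r\cdot\cT Y_r]$.
\end{proof}

\subsection{The leading part of the Hessian}

\begin{lem}\label{lem:hess}
There is a deterministic symmetric tame field $h_\xi$ with $|h_\xi(s,t)|\le Cw(s)w(t)$ such that, for every finite signed measure $\eta$ of total mass zero and $F=F_\eta$,
\begin{equation}\label{eq:hess}
\iint H_\xi\dd\eta\dd\eta=Q_\xi(F):=-\int_0^T\kappa_\xi F^2\dd t+\int_0^T\!\!\int_0^Th_\xi(s,t)F(s)F(t)\dd s\dd t .
\end{equation}
\end{lem}
\begin{proof}
Let $\cK$ be the class of random fields on $[0,T]^2$ of the form
\[
k(s,t)=k_0+\int_0^sk_1+\int_0^tk_2+\int_0^s\!\!\int_0^tk_{12}+\int_0^{s\wedge t}c,
\]
where $k_1,k_2,k_{12},c$ are tame and, for every $p$,
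\[
\|k_0\|_p+\|c(t)\|_p\le C,\qquad\|k_1(t)\|_p+\|k_2(t)\|_p\le Cw(t),\qquad\|k_{12}(s,t)\|_p\le Cw(s)w(t).
\]
We call $c$ the \emph{crease} of $k$. The derivative
\[
\partial_tk(s,t)=k_2(t)+\int_0^sk_{12}(r,t)\dd r+c(t)\mathbf 1_{s>t}
\]
is tame and bounded in $L^p$ by $Cw(t)$. As a function of $s$, it is absolutely continuous apart from a jump of size $c(t)$ at $s=t$. The analogous statement holds for $\partial_sk$. The Leibniz rule now shows that $\cK$ is closed under products, and that $k\tilde k$ has crease $k(t,t)\tilde c(t)+\tilde k(t,t)c(t)$. The class is also closed under sums and conditional expectations, which act on the crease in the same way.

The variable $\Theta$ belongs to $\cK$ with crease zero. By \eqref{eq:drift}, so do $\EH Y_s$ and $\EH Y_t$. We claim that $\EH[Y_sY_t^\top]$ belongs to $\cK$ with crease $\EH a_t$. Let $f,\tilde f$ be components of $g$. Lemma \ref{lem:ibp} with $G=f_s$, together with \eqref{eq:DX}, gives
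\[
\partial_t\EH[f_s\tilde f_t]=\EH[f_s\,\cN\tilde f_t]+\ell_t(s)\,\EH[\nabla f_s\cdot\nabla\tilde f_t].
\]
By Lemma \ref{lem:ibp} with $G=\cN\tilde f_t$, the first term is absolutely continuous in $s$, with derivative
\[
\EH\big[\cN f_s\,\cN\tilde f_t+\nabla f_s\cdot\sD_s\cN\tilde f_t\big],\qquad
\sD^i_s\cN\tilde f_t=\ell_s(t)\big(\partial_i\cA\tilde f_t+\nabla\partial_i\tilde f_t\cdot A_t\big)+\nabla\tilde f_t\cdot\sD^i_sA_t .
\]
The second term vanishes for $s<t$ and jumps by $\EH[\nabla f_t\cdot\nabla\tilde f_t]$ at $s=t$. For $s>t$ we have $\sD_s\nabla\tilde f_t=0$, so by Lemma \ref{lem:ibp} its derivative in $s$ is
\[
\EH\Big[\Big(\ell_t(s)\,\cN(\nabla f)_s-\frac{\nabla f_s}{T-t}\Big)\cdot\nabla\tilde f_t\Big].
\]
Both derivatives are tame. They are bounded in $L^p$ by $Cw(s)w(t)$, by \eqref{eq:DA} and because $(T-t)^{-1}\le w(s)w(t)$ for $s>t$. Finally, $k_1(s)=\EH[\tilde f_0\,\cN f_s]$ and $k_2(t)=\EH[f_0\,\cN\tilde f_t]$ have the required properties. This proves the claim.

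Consequently $K$, $K^\Theta$ and $R$ belong to $\cK$, with creases $\langle a_t\rangle$, $\langle a_t\rangle_\Theta$ and $\langle\bar\Theta a_t\rangle$. The fields $m_s$ and $m_t$ belong to $\cK$ with crease zero. By \eqref{eq:table} and the product rule, $H_\xi\in\cK$, with crease
\[
\E\big[a_t:(K^\Theta-K)(t,t)\big]\quad\text{for }\VI,\qquad
2\,\E\big[\bar\Theta\,a_t:R(t,t)-m_t^\top a_tm_t\big]\quad\text{for }\VA .
\]
In both cases this is $-\kappa_\xi(t)$. Integrate the representation of $H_\xi$ against $\eta\otimes\eta$ and use $\eta((r,T])=-F(r)$. The terms that depend on at most one variable drop out. We obtain \eqref{eq:hess}, with $h_\xi$ the symmetric part of the field $k_{12}$ of $H_\xi$.
\end{proof}

The uniformity in $\xi$ enters through the following statement, proved in Appendix \ref{app}.

\begin{lem}\label{lem:compact}
The family $\{h_\xi:\xi\in\cP\}$ is relatively compact in $L^1([0,T]^2)$, and in $L^2([0,\tau]^2)$ for every $\tau<T$. If $\xi_j\to\xi$, then $h_{\xi_j}\to h_\xi$ in $L^1$, and $\beta_{\xi_j}\to\beta_\xi$ locally uniformly on every open subset of $(0,T)$ that contains no atom of $\xi$.
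\end{lem}

\section{Solving the structure and discretisation problems}\label{sec:solve}

When the optimal schedule $\xi$ is fixed, we drop it from the notation and write $S=\supp\xi$.

\subsection{Densities or Diracs}\label{sec:structure}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
(a) By \eqref{eq:curv}, $\phi'$ has locally bounded variation. Let $t\in S\cap U_+$. By \eqref{eq:first}, $t$ maximises $\phi$, so $\phi'(t-)\ge0\ge\phi'(t+)$. On the other hand, $\phi'(t+)-\phi'(t-)=\kappa(t)\xi(\{t\})\ge0$. Hence $\xi(\{t\})=0$ and $\phi'(t)=0$.

Let $I\subset U_+$ be a compact interval that meets $S$, and let $s\le t$ be the first and last points of $S\cap I$. Integrating \eqref{eq:curv} over $(s,t]$ gives
\[
\int_I\kappa\dd\xi=-\int_s^t\beta\dd r\le|I|\sup_I|\beta| .
\]
So $\xi$ has a locally bounded density on $U_+$. It follows that $\phi'$ is locally Lipschitz there and, by tameness, that $\beta$ and $\kappa$ are locally $\frac12$-H\"older. (The function $\kappa$ is tame by \eqref{eq:table}.) Since $\phi'$ vanishes on $S\cap U_+$, so does $\phi''$ almost everywhere. Thus
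\begin{equation}\label{eq:rho}
\rho=-\frac\beta\kappa\,\mathbf 1_S\qquad\text{almost everywhere on }U_+ .
\end{equation}

(b) Suppose that $S$ accumulates at $t_0\in U_-$, and let $I$ be a short open interval around $t_0$. As $S\cap I$ has at least two points, there is a bounded function $\psi$, vanishing outside $I$, such that $\eta=\psi\xi$ is nonzero and has mass zero. After scaling, $\xi+\eta\in\cP$. The function $F=F_\eta$ is nonzero in $L^2$ and vanishes outside $I$. By Cauchy--Schwarz,
\[
Q_\xi(F)\ge\Big(\inf_I(-\kappa)-|I|\sup_{I\times I}|h|\Big)\|F\|_{L^2}^2,
\]
which is positive if $I$ is short enough. This contradicts \eqref{eq:second}.
\end{proof}

\begin{guiding}
Take $V=\VI$ and $\Theta=X_3$. As $\eps\to0$, the joint law of signal and data approaches the law in which the data are pure noise. The convergence is in total variation and uniform in $\xi$, by Pinsker's inequality. As in the proof of Lemma \ref{lem:var}, we get, uniformly in $\xi$ and $t$,
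\begin{align*}
\phi_\xi(t)&=\eps^2\chi(t)^2\Big(\tfrac12\Var\big(\E[X_t^2\mid X_3]\big)+o(1)\Big),\\
\kappa_\xi(t)&=\eps^4\chi(t)^4\Big(\E\big[4X_t^2\big(\Var(X_t^2)-\Var(X_t^2\mid X_3)\big)\big]+o(1)\Big).
\end{align*}
Let $v=1+t$ and $r=v/4$. Given $X_3$, the variable $X_t$ is Gaussian with variance $\sigma^2=v(1-r)$. Its conditional mean $\mu$ is centred Gaussian with variance $vr$. Hence $\E[4X_t^2]\Var(X_t^2)=8v^3$, and
\[
\E\big[4X_t^2\Var(X_t^2\mid X_3)\big]=4\,\E\big[(\mu^2+\sigma^2)(4\mu^2\sigma^2+2\sigma^4)\big]=8v^3(1+3r^2-4r^3).
\]
This gives
\[
\phi_\xi(t)=\eps^2\chi(t)^2\Big(\tfrac1{16}(1+t)^4+o(1)\Big),\qquad
\kappa_\xi(t)=\eps^4\chi(t)^4\Big(\tfrac12(1+t)^5(t-2)+o(1)\Big).
\]
For small $\eps$ and optimal $\xi$ we therefore have $\nu>0$, so $S$ is a compact subset of $\{\chi\ne0\}$. If $\supp\chi\subset(0,2)$, then $S\subset U_-$, and $S$ is finite. If $\supp\chi\subset(2,3)$, then $S\subset U_+$, and $\xi$ has a bounded density.
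\end{guiding}

\subsection{The best discrete observation times}

For optimal $\xi$ let $O=\operatorname{int}S\cap U_+\cap\{\beta<0\}$. This set is open, and on it $\rho=-\beta/\kappa$ is continuous and positive. We claim that
\begin{equation}\label{eq:O}
\kappa\rho=0\quad\text{almost everywhere outside }O .
\end{equation}
Indeed, suppose that a component of the open set $U_+\cap\{\beta<0\}$ contained two points of $S$ with no point of $S$ between them. Then $\phi$ would be strictly concave between them and would exceed $\nu$. So $S$ meets each component in an interval, possibly empty or a single point. Now \eqref{eq:O} follows from \eqref{eq:rho} and Theorem \ref{thm:structure}(b).

\begin{lem}\label{lem:upper}
For every optimal $\xi$, $\ \limsup_NN^2(V^*-V_N)\le J(\xi)^3/24$.
\end{lem}
\begin{proof}
Fix $\epsilon\in(0,\frac13)$, and let $N_1=\lfloor\epsilon N\rfloor$ and $N_2=N-3N_1$. Choose at most $N$ nodes, all in $S$:
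\begin{itemize}
\item the quantiles of $\xi$ at the levels $j/N_1$, $1\le j\le N_1$;
\item the first and last points of $S$ in each of the $N_1$ equal closed subintervals of $[0,T]$ that meets $S$;
\item if $J=J(\xi)>0$, the quantiles of $J^{-1}(\kappa\rho^2)^{1/3}\dd t$ at the levels $j/N_2$, $1\le j\le N_2$.
\end{itemize}
Call the open intervals between consecutive nodes gaps. Each gap $I$ satisfies $\xi(I)\le1/N_1$ and $\int_I(\kappa\rho^2)^{1/3}\le J/N_2$. Moreover, either $|I|\le T/N_1$ or $I\cap S=\emptyset$.

Let $\xi'_N$ be the probability measure on the nodes whose distribution function equals, on each gap, the average of $F_\xi$ over that gap. Put $F_N=F_{\xi'_N}-F_\xi$. On each gap $I$, the function $F_N$ has mean zero and $|F_N|\le\xi(I)$. It vanishes before the first node and after the last. Hence $NF_N$ is bounded and tends to zero weak-$*$ in $L^\infty$. By the $L^1$ compactness in Lemma \ref{lem:compact},
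\[
\sup_{\xi'\in\cP}\Big|\iint h_{\xi'}(s,t)F_N(s)F_N(t)\dd s\dd t\Big|=o(N^{-2}).
\]
The first-order term in \eqref{eq:taylor} vanishes by \eqref{eq:first}. By \eqref{eq:hess} and the continuity of $\kappa$ in the schedule,
\[
N^2\big(V^*-V(\xi'_N)\big)=\frac12\int_0^T\kappa\,(NF_N)^2\dd t+o(1).
\]

At a point where $F_\xi$ has derivative zero, the bound on the gap lengths gives $NF_N\to0$. By \eqref{eq:O} and dominated convergence, the complement of $O$ contributes $o(1)$. Let $O'\subset O$ be compact. For large $N$, the gaps that meet $O'$ lie in a fixed compact subset of $O$. Uniformly over these gaps $I$, with $t_I$ any point of $I$,
\[
\int_I\kappa F_N^2\dd t=\frac{1+o(1)}{12}\,\kappa(t_I)\rho(t_I)^2|I|^3\le\frac{1+o(1)}{12}\,\frac{J^2}{N_2^2}\int_I(\kappa\rho^2)^{1/3}\dd t .
\]
The set $O\setminus O'$ contributes at most $C\epsilon^{-2}|O\setminus O'|$. Therefore
\[
\limsup_NN^2(V^*-V_N)\le\frac{J^3}{24(1-3\epsilon)^2}+C\epsilon^{-2}|O\setminus O'| .
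\]
Let $O'$ increase to $O$, and then let $\epsilon\to0$.
\end{proof}

For the lower bound we do not expand around the optimum, where the Hessian may be degenerate. We instead improve the best discrete design by spreading its atoms. Equation \eqref{eq:curv} shows that the atoms are heavy enough for this.

\begin{lem}\label{lem:lower}
Let $\xi_N$ attain $V_N$. Suppose that $\xi_N\to\xi$ and $\frac1N\sum_{t\in\supp\xi_N}\delta_t\to\lambda$ along a subsequence. Then $\xi$ is optimal. For $\tau\in[0,T]$, let $J_1$ and $J_2$ be the integrals of $(\kappa_\xi\rho_\xi^2)^{1/3}$ over $[0,\tau]$ and $(\tau,T]$. Then, along the subsequence and with $0/0=0$,
\begin{equation}\label{eq:lower}
24\liminf N^2(V^*-V_N)\ge\frac{J_1^3}{\lambda([0,\tau])^2}+\frac{J_2^3}{\lambda((\tau,T])^2}\ge J(\xi)^3 .
\end{equation}
\end{lem}
\begin{proof}
Lemma \ref{lem:upper} gives $V_N\to V^*$, so $\xi$ is optimal by continuity. Write $\xi_N=\sum_i\alpha_i\delta_{t_i}$ with $\alpha_i>0$ and $t_i$ increasing, and let $L_i=t_{i+1}-t_i$. Fix finitely many disjoint nondegenerate compact intervals $I_j\subset O$ and numbers $0<r_j<\min_{I_j}\rho$. Since $O\subset S$, the spacing of the atoms tends to zero uniformly in a neighbourhood of these intervals. In that neighbourhood, Lemmata \ref{lem:var} and \ref{lem:compact} give $\kappa_{\xi_N}\to\kappa$ and $\beta_{\xi_N}\to-\kappa\rho$ uniformly.

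The weights $\alpha_i$ are optimal for the given times, so $\phi_{\xi_N}$ takes the same value at all $t_i$. Let $\psi_i$ be the piecewise linear hat function with $\psi_i(t_i)=1$ and support $[t_{i-1},t_{i+1}]$. Test \eqref{eq:curv} for $\xi_N$ against $\psi_i$. The left side is $-\int\psi_i'\phi'_{\xi_N}\dd t=0$. Hence, uniformly over $t_i\in\bigcup_jI_j$,
\begin{equation}\label{eq:weights}
\alpha_i=-\frac1{\kappa_{\xi_N}(t_i)}\int\psi_i\beta_{\xi_N}\dd t=\big(\rho(t_i)+o(1)\big)\frac{L_{i-1}+L_i}2 .
\end{equation}
Define
\[
\eta_N=\sum_j\ \sum_{i:\,[t_i,t_{i+1}]\subset I_j}r_j\Big(\mathbf 1_{[t_i,t_{i+1}]}\dd t-\frac{L_i}2(\delta_{t_i}+\delta_{t_{i+1}})\Big).
\]
By \eqref{eq:weights}, $\xi_N+\eta_N\in\cP$ for large $N$. The sums below run over the same pairs $(j,i)$. Between atoms we have $\phi_{\xi_N}''=\beta_{\xi_N}$, so the error formula of the trapezoidal rule gives
\[
\int\phi_{\xi_N}\dd\eta_N=-\sum\frac{r_j}2\int_{t_i}^{t_{i+1}}(t-t_i)(t_{i+1}-t)\beta_{\xi_N}(t)\dd t=\sum\big(\kappa(t_i)\rho(t_i)r_j+o(1)\big)\frac{L_i^3}{12}.
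\]
The function $F_N=F_{\eta_N}$ equals $r_j\big(t-\frac12(t_i+t_{i+1})\big)$ on these gaps and vanishes almost everywhere else. It has mean zero on each gap, so $F_N/\|F_N\|_{L^2}\to0$ weakly in $L^2$. Its support stays away from $T$. By the $L^2$ compactness in Lemma \ref{lem:compact}, the $h$-term in \eqref{eq:hess} is $o(\|F_N\|_{L^2}^2)$, uniformly in the schedule. Also $\xi_N+\theta\eta_N\to\xi$ uniformly in $\theta\in[0,1]$. Therefore
\[
Q_{\xi_N+\theta\eta_N}(F_N)=-\sum\big(\kappa(t_i)r_j^2+o(1)\big)\frac{L_i^3}{12}.
\]
By \eqref{eq:taylor} and the inequality $2\rho r_j-r_j^2\ge r_j^2$ on $I_j$,
\[
V^*-V_N\ge V(\xi_N+\eta_N)-V(\xi_N)\ge\sum\Big(r_j^2\min_{I_j}\kappa+o(1)\Big)\frac{L_i^3}{24}.
\]

If $I_j$ contains $n_j$ atoms, then $\sum_iL_i^3\ge(|I_j|-o(1))^3/n_j^2$ by Jensen's inequality, and $\limsup n_j/N\le\lambda(I_j)$. Take the limit in $N$, and then let $r_j\uparrow\min_{I_j}\rho$. This gives
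\[
24\liminf N^2(V^*-V_N)\ge\sum_j\frac{c_j^3}{\lambda(I_j)^2},\qquad c_j=|I_j|\Big(\min_{I_j}\kappa\cdot\min_{I_j}\rho^2\Big)^{1/3}.
\]
Choose the intervals to avoid $\tau$. On each side of $\tau$, apply H\"older's inequality in the form $\sum c_j^3/\lambda_j^2\ge(\sum c_j)^3/(\sum\lambda_j)^2$. By \eqref{eq:O} and continuity on $O$, the sums of the $c_j$ on the two sides can be made arbitrarily close to $J_1$ and $J_2$. This proves the first inequality in \eqref{eq:lower}. The second is H\"older's inequality again, since $\lambda$ has mass at most one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:N}(a) and (b)]
Every subsequence has a further subsequence as in Lemma \ref{lem:lower}. Along it, Lemmata \ref{lem:upper} and \ref{lem:lower} give
\[
J(\xi)^3\le24\liminf N^2(V^*-V_N)\le24\limsup N^2(V^*-V_N)\le\inf_{\xi'\text{ optimal}}J(\xi')^3 .
\]
So equality holds throughout. This proves (a) and $J(\xi)=J^*$. It also forces equality in \eqref{eq:lower}. If $J^*>0$, the equality case of H\"older's inequality gives $\lambda([0,\tau])=J_1/J^*$ for every $\tau$, which proves (b).
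\end{proof}

\subsection{Sampling from the optimal schedule}

\begin{proof}[Proof of Theorem \ref{thm:N}(c)]
Let $F^t=\mathbf 1_{[t,T]}-F_\xi$ and $F_N=F_{\hat\xi_N}-F_\xi$. Almost surely, $\hat\xi_N$ is supported in $S$ and converges to $\xi$. By \eqref{eq:taylor}, \eqref{eq:first} and \eqref{eq:hess},
\[
\big|V^*-V(\hat\xi_N)+\tfrac12Q_\xi(F_N)\big|\le\omega_N\|F_N\|_\infty^2,
\]
where $\omega_N$ is uniformly bounded and tends to zero almost surely, by Lemmata \ref{lem:var} and \ref{lem:compact}. The Dvoretzky--Kiefer--Wolfowitz inequality shows that $N\|F_N\|_\infty^2$ is uniformly integrable. Moreover, $F_N$ is an average of $N$ independent centred functions $F^t$ with $t\sim\xi$. Hence
\[
N\,\E[V^*-V(\hat\xi_N)]\longrightarrow-\frac12\int Q_\xi(F^t)\,\xi(\dd t).
\]
By \eqref{eq:second}, $Q_\xi(F^t)\le0$ and $Q_\xi(F^s+F^t)\le0$ for $s,t\in S$. If the limit were zero, then $Q_\xi(F^t)=0$ for $\xi$-almost every $t$. For two such points $s<t$ of $S$, the parallelogram law gives
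\[
Q_\xi(\mathbf 1_{[s,t)})=Q_\xi(F^s-F^t)=-Q_\xi(F^s+F^t)\ge0 .
\]
Since $J(\xi)>0$, such points can be chosen arbitrarily close to a fixed $t_0\in O$. But then \eqref{eq:hess} gives $Q_\xi(\mathbf 1_{[s,t)})=-(\kappa(t_0)+o(1))(t-s)<0$, a contradiction.
\end{proof}

\subsection{Linear sensors}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Here $a_t=g_1(t)\Sigma g_1(t)^\top$ is deterministic and positive definite on $(0,T)$. For $\VI$, the law of total covariance gives $\kappa(t)=\E[y_t^\top a_ty_t]$ with $y_t=\langle Y_t\rangle_\Theta-\langle Y_t\rangle$. For $\VA$, the identity $\langle\bar\Theta\rangle=0$ gives $\kappa(t)=2\E[m_t^\top a_tm_t]$. In both cases
\[
\kappa(t)\ge2\lambda_{\min}(a_t)\,\phi(t).
\]

We show that $\nu>0$ for optimal $\xi$. Otherwise $\phi\equiv0$ by \eqref{eq:first}. Then $\Cov(G,Y_t\mid Z)=0$ for all $t$, where $G$ is any bounded function of $\Theta$ in the case of $\VI$, and any component of $\Theta$ in the case of $\VA$. The laws of $Z$ and $\Delta$ are equivalent. By \eqref{eq:shift}, $\langle G\rangle$ is therefore almost surely invariant under each Cameron--Martin shift of the data. By the Gaussian zero--one law it is constant. This means $V(\xi)=V(0)$, contrary to the assumption.

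Hence $S\cap(0,T)\subset U_+$, and Theorem \ref{thm:structure}(a) gives the form of $\xi$. In particular, $J(\xi)=0$ only if $\xi$ is supported in $\{0,T\}$. The last assertion follows because $J^*$ is attained.
\end{proof}

\begin{rem}
If in Corollary \ref{cor:linear} the sensor is scalar and $g_1$ is constant, then $\kappa=2a\nu$ on $S$. The loss is then $\frac{a\nu}{12}\big(\int\rho^{2/3}\dd t\big)^3N^{-2}+o(N^{-2})$, evaluated at an optimal schedule that minimises $J$. So the two-thirds power law of Sacks and Ylvisaker \cite{SY} holds for nonlinear drifts too, with the optimal schedule supplying the density.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
Under Assumption \ref{ass} and for the two terminal utilities, one coefficient describes the relation between the relaxed problem and discrete sensor placement. Where $\kappa>0$, any budget that an optimal schedule spends is spent continuously. Where $\kappa<0$, it is spent at isolated instants. When $J^*>0$, the best discrete times follow $(\kappa\rho^2)^{1/3}$ and lose order $N^{-2}$, whereas equally weighted independent samples lose order $N^{-1}$. Several cases are not covered:
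\begin{itemize}
\item We do not treat utilities integrated along the filtering path, or sensors that switch discontinuously in time. The two-dimensional example of \cite{PSW} has both features.
\item Our integration by parts uses nondegenerate additive noise. When the noise reaches the sensor only through the drift, the formula for $\kappa$ gives zero, and a higher-order coefficient would have to replace it.
\item Theorem \ref{thm:structure} does not describe the schedule at the zeros of $\kappa$, and it does not bound the density up to $t=T$.
\end{itemize}

\appendix
\section{Proofs of two auxiliary lemmata}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:var}]
We allow $\xi$ to have any finite mass $c$. Let $\tau_\xi:(0,1)\to[0,T]$ be the quantile function of $\xi/c$ (arbitrary if $c=0$). With an independent Brownian motion $W$, consider
\[
\dd\zeta_u=\sqrt c\,Y_{\tau_\xi(u)}\dd u+\dd W_u,\qquad u\in[0,1].
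\]
The process $Z_t=\sqrt c\int\mathbf 1_{\tau_\xi(u)\le t}\dd\zeta_u$ has the joint law with the signal prescribed by \eqref{eq:model}. By Bayes' formula it is a sufficient statistic, so we may condition on $\zeta$ in place of $Z$.

\emph{Continuity.} If $\xi_j\to\xi$, then $\sqrt{c_j}\,Y_{\tau_{\xi_j}}\to\sqrt c\,Y_{\tau_\xi}$ in $L^2(\Omega\times[0,1])$, because for $c>0$ the quantile functions converge almost everywhere. By the Cameron--Martin formula and Pinsker's inequality, the law of $(\vartheta,X,\zeta)$ converges in total variation. Now take $k$ copies of $(\vartheta,X)$ that are conditionally independent given $\zeta$, or given $(\zeta,\Theta)$. If two laws of $(\vartheta,X,\zeta)$ are within total variation distance $\delta$, then the conditional laws are within $2\delta$ on average, and the laws of the $k$ copies are within $(2k+1)\delta$.

Each of $\VA$, $\phi$, $H$ and $\kappa$ is a finite sum of expectations of polynomials in the variables $\Theta,Y_s,Y_t,a_t$ of such copies. Every copy has the prior law. The polynomials are thus bounded in $L^2$ and continuous in $(s,t)$ in $L^2$, uniformly in $\xi$. Joint continuity follows.

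For $\VI$ we use the theorem of \cite{GSV}: for an input of finite energy in white Gaussian noise, the derivative of the mutual information with respect to the signal-to-noise ratio is half the total mean square error of the posterior mean. Apply it to both terms of $\mathrm I(\Theta;Z)=\mathrm I(Y;Z)-\mathrm I(Y;Z\mid\Theta)$. This gives $\VI(\xi)=\int_0^1\int\phi_{\theta\xi}\dd\xi\dd\theta$, which is continuous in $\xi$.

\emph{Derivatives.} Let $\xi=\sum_i\alpha_i\delta_{t_i}$, and put $s=t_i$, $\alpha=\alpha_i$. The same theorem, applied conditionally on the other observations, gives $\partial_\alpha\VI=\phi_\xi(s)$. Increasing $\alpha$ amounts to observing the static signal $Y_s$ in white noise for a longer time $\alpha$. With the innovation Brownian motion $\tilde W$, the Kushner--Stratonovich equation reads $\dd\langle G\rangle=\Cov(G,Y_s\mid Z)\cdot\dd\tilde W_\alpha$. In particular
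\[
\dd\langle\Theta\rangle=m_s\cdot\dd\tilde W_\alpha,\qquad
\dd\langle Y_t\rangle=K(t,s)\dd\tilde W_\alpha,\qquad
\dd m_t=R(t,s)\dd\tilde W_\alpha-K(t,s)m_s\dd\alpha .
\]
The analogous equation holds for $\langle Y_t\rangle_\Theta$, with $K^\Theta$ and its own innovation. For $\VI$ we have $2\phi_\xi(t)=\E|\langle Y_t\rangle_\Theta|^2-\E|\langle Y_t\rangle|^2$. It\^o's formula now gives $\partial_\alpha\VA=\phi_\xi(s)$, and $\partial_\alpha\phi_\xi(t)=H_\xi(s,t)$ for both utilities. These partial derivatives are continuous, so Taylor's formula proves \eqref{eq:taylor} when $\xi$ and $\xi+\eta$ have finite support. The general case follows by weak approximation and joint continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
We have $\int_0^{T-\epsilon}d_\xi(t,t+\epsilon)\dd t\le(T+1)\epsilon$. On $[0,\tau]^2$ the fields $h_\xi$ are uniformly bounded. A translation by $\epsilon$ in either variable moves only a set of area $O(\epsilon)$ across the diagonal or the boundary. By tameness, it therefore changes $h_\xi$ by $O(\epsilon^{1/2})$ in $L^2([0,\tau]^2)$, uniformly in $\xi$. The Kolmogorov--Riesz theorem gives relative compactness in $L^2([0,\tau]^2)$. The integrable bound $Cw(s)w(t)$ then gives relative compactness in $L^1([0,T]^2)$.

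Let $\xi_j\to\xi$. Then $H_{\xi_j}\to H_\xi$ and $\kappa_{\xi_j}\to\kappa_\xi$ uniformly. By \eqref{eq:hess} for step functions $F$ and polarisation, $h_\xi$ is the only possible $L^1$ limit point of $h_{\xi_j}$. Hence $h_{\xi_j}\to h_\xi$.

Similarly, \eqref{eq:curv} and Lemma \ref{lem:var} show that $\beta_{\xi_j}\to\beta_\xi$ as distributions. On an open set without atoms of $\xi$, the function $F_\xi$ is continuous and $F_{\xi_j}\to F_\xi$ locally uniformly. By tameness, the functions $\beta_{\xi_j}$ are locally bounded and asymptotically equicontinuous there. So they converge locally uniformly.
\end{proof}

\end{document}
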